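\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cn}{c_{\Vert\cdot\Vert}}

\begin{document}

\title[Breiman's lemma for random length sequences]{A short proof of Breiman's lemma for a random length sequence of asymptotically independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,X_2,\ldots$ be non-negative, identically distributed, regularly varying and pairwise asymptotically independent. Let $C(N)$ be the product of an $N\times N$ random matrix $A(N)$ and the vector $(X_1,\ldots,X_N)'$, where the pair $(N,A(N))$ is independent of the $X_k$'s. Under moment conditions on $N$ and $A(N)$, and restrictions on the norm and on the dependence, Tillier and Wintenberger found the tail of $\Vert C(N)\Vert$ and, for a non-null matrix, the spectral measure of $C(N)$. We derive both results from one identity, obtained by locating the first $X_k$ above a level that depends on the matrix. The proof takes about a page and calls on no earlier form of Breiman's lemma and no result on multivariate regular variation. It holds for every norm, and its assumptions are implied by the original ones.
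\end{abstract}

\maketitle

\section{Introduction}

In insurance and in dietary risk assessment, the exposure over a bounded period is produced by a random number $N$ of heavy-tailed shocks $X_1,\ldots,X_N$, such as claims or intakes of a contaminant. When the shocks act linearly, as in a shot noise process, the final exposure and the largest exposure are typically norms of a sequence
\begin{equation}\label{model}
C(N)=A(N)X(N)=\sum_{k=1}^N X_kA_k(N).
\end{equation}
Here $X(N)=(X_1,\ldots,X_N)'$, and $A_k(N)$ is the $k$-th column of an $N\times N$ random matrix $A(N)$.

Tillier and Wintenberger \cite{TW} studied this model for identically distributed and asymptotically independent shocks, regularly varying with index $\alpha$. Under the conditions recalled in Section \ref{sec:assumptions}, they proved that
\[
\lim_{x\to\infty}\frac{\P(\Vert C(N)\Vert>x)}{\P(X_1>x)}=\E\Big[\sum_{k=1}^N\Vert A_k(N)\Vert^\alpha\Big],
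\]
which extends the lemma of Breiman \cite{Breiman}, and they identified the spectral measure of $C(N)$. These are Theorems 10 and 11 of \cite{TW}; we use the numbering of the June 2016 arXiv version throughout.

Their proof has several stages. For a fixed length $n$, the tail of $\Vert X(n)\Vert$ is found by a Bonferroni bound and a splitting of the sum (Lemmas 25 and 27). The spectral measure of $X(n)$ is then identified, and the multivariate Breiman lemma of \cite{BDM} is applied (Proposition 9). A separate estimate controls the large values of $N$ (Lemma 26). Finally, the passage from fixed to random length is repeated for the spectral measure.

Related results are known for weighted sums. For positive scalar weights and asymptotically independent terms, see \cite{ZSW} and \cite{HM}. The argument of \cite{HM} for finite sums applies a Breiman lemma to each product, shows that the products are still asymptotically independent, and then uses a lemma of Davis and Resnick on sums. For independent terms, series with matrix coefficients are treated in \cite{HS}, and sums of random length with scalar weights in \cite{OC}. At fixed length one may also establish the multivariate regular variation of $X(n)$ and then use a mapping theorem such as \cite[Proposition 2.1.12]{KS}, after which the randomness of the matrix and of the length remains to be handled.

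Our purpose is to prove the two theorems of \cite{TW} without these intermediate results. We freeze the columns $a_1,\ldots,a_n$ of the matrix and set $w=\max(1,\sum_k\Vert a_k\Vert)$. The norm of $\sum_kX_ka_k$ can exceed $x$ only if some $X_k$ exceeds $x/w$. Splitting according to the first such $k$ writes the normalized tail exactly as
\[
\frac{\P(X_1>x/w)}{\P(X_1>x)}\times(\text{a sum of $n$ conditional probabilities}).
\]
This formula gives the limit, because given one large shock the others are negligible. It also gives a bound that can be integrated over the matrix and its size together, because a probability is at most $1$. With a test function inserted, it gives the spectral measure as well.

The tools are not new. The decomposition according to the first exceedance comes from the theory of tail processes of stationary series, due to Basrak and Segers \cite{BS}. The closest instance we know is in Meinguet and Segers \cite[proof of Theorem 3.1 and Example 3.2]{MS}. Conditioning on the multiplier, followed by Potter's bound and dominated convergence, is a standard way to prove Breiman's lemma; see \cite{KS}. Our contribution is to apply the decomposition directly to $C(N)$, at the level $x/w$, so that the limit and the domination come from the same line.

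Section 2 fixes the setting and compares our assumptions with those of \cite{TW}. The theorems are stated in Section 3, applied to shot noise processes in Section 4, and proved in Section 5.

\section{Framework and assumptions}

\subsection{Regular variation in $\cn$}

Let $\Vert\cdot\Vert$ be any norm on the space of real sequences with finitely many non-zero terms. We write $\cn$ for the completion, which is a separable Banach space, $S(\infty)$ for its unit sphere, and $e_1,e_2,\ldots$ for the canonical vectors. A vector of $\mathbb{R}^n$ is regarded as an element of $\cn$ by appending zeros. A positive measurable function $U$ belongs to $RV_{-\alpha}$ if $U(tx)/U(x)\to t^{-\alpha}$ as $x\to\infty$, for every $t>0$.

\begin{definition}\label{def:rv}
A random element $Z$ of $\cn$ is \emph{regularly varying} with index $\alpha>0$ and \emph{spectral measure} $\sigma$ if $x\mapsto\P(\Vert Z\Vert>x)$ belongs to $RV_{-\alpha}$ and
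\[
\P\big(\Vert Z\Vert^{-1}Z\in\cdot\ \big|\ \Vert Z\Vert>x\big)\underset{x\to\infty}{\longrightarrow}\sigma\qquad\text{weakly on }S(\infty).
\]
\end{definition}

This is the form used in \cite{TW}. It is equivalent to the definition by $\mathbb{M}$-convergence; see \cite[Proposition 2.1]{MS}. We do not rely on this equivalence, since Remark \ref{rem:M} gives the $\mathbb{M}$-convergence directly.

\subsection{Assumptions}\label{sec:assumptions}

As in the model of \cite{TW}, the sequence $(X_k)_{k\ge1}$ is always independent of the pair $(N,A(N))$. The entries of $A(N)$ are real, and may depend on each other and on $N$ in any way. We use the following conditions.

\begin{itemize}
\item[\textbf{(A0)}] \textbf{Length:} $N$ takes values in $\{0,1,2,\ldots\}$ and $\E[N]<\infty$. Empty sums are zero.

\item[\textbf{(A1)}] \textbf{Regular variation:} The $X_k$'s are non-negative and have the same survival function $\Fb\in RV_{-\alpha}$, where $\alpha>0$.

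\item[\textbf{(A2)}] \textbf{Asymptotic independence:} For each pair $j\ne k$,
\[
\lim_{x\to\infty}\frac{\P(X_j>x,\,X_k>x)}{\Fb(x)}=0 .
\]

\item[\textbf{(A3)}] \textbf{Moment of the columns:} For some $p>\alpha$,
\[
\E\Big[N\Big(\sum_{k=1}^N\Vert A_k(N)\Vert\Big)^p\Big]<\infty .
\]

\item[\textbf{(A4)}] \textbf{Non-degeneracy:} With positive probability, $A(N)$ has a non-zero column.
\end{itemize}

Let us check that the hypotheses (H0)--(H4) of \cite{TW} imply \textbf{(A0)}--\textbf{(A3)}. Hypothesis (H0) requires $N\ge1$ and $\E[N^{2+\alpha+\epsilon}]<\infty$, which gives \textbf{(A0)}. Hypothesis (H1), stated there for non-negative sequences, gives \textbf{(A1)}. Hypothesis (H2) is \textbf{(A2)} with convergence uniform in $j\neq k$. Hypothesis (H3) is $\Vert\cdot\Vert_\infty\le\Vert\cdot\Vert\le\Vert\cdot\Vert_1$. It forces $\Vert e_k\Vert=1$, so that $\Vert A_k(N)\Vert=\Vert A(N)e_k\Vert$ is at most the induced norm $\Vert A(N)\Vert$. Hence
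\[
N\Big(\sum_{k=1}^N\Vert A_k(N)\Vert\Big)^p\le N^{1+p}\Vert A(N)\Vert^p ,
\]
and (H4) states that the right-hand side is integrable for some $p=\alpha+\epsilon>\alpha$. The last hypothesis (H5) is \textbf{(A4)}.

\section{Regular variation of random sequences of random length}

By the comparison just made, the next two statements contain Theorems 10 and 11 of \cite{TW}. Both are proved in Section \ref{sec:proofs}.

\begin{theorem}\label{th:tail}
Under \textbf{(A0)}--\textbf{(A3)}, the sequence \eqref{model} satisfies
\[
\lim_{x\to\infty}\frac{\P(\Vert C(N)\Vert>x)}{\P(X_1>x)}=\kappa,\qquad\text{where }\ \kappa=\E\Big[\sum_{k=1}^N\Vert A_k(N)\Vert^\alpha\Big]<\infty .
\]
\end{theorem}

\begin{theorem}\label{th:spectral}
Under \textbf{(A0)}--\textbf{(A4)}, we have $\kappa>0$, and $C(N)$ is regularly varying in $\cn$ with index $\alpha$ and spectral measure
\[
\sigma(\cdot)=\frac1\kappa\,\E\Big[\sum_{k=1}^N\Vert A_k(N)\Vert^\alpha\,\ind_{\{\Vert A_k(N)\Vert^{-1}A_k(N)\in\,\cdot\,\}}\Big],
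\]
where null columns are omitted from the sum.
\end{theorem}

The result for $X(N)$ itself \cite[Propositions 6 and 7]{TW} is the case of the identity matrix, for which $A_k(N)=e_k$.

\begin{corollary}
Assume \textbf{(A1)}--\textbf{(A2)}, that $\Vert e_k\Vert=1$ for all $k$, and that $0<\E[N^{1+p}]<\infty$ for some $p>\alpha$. Then $\P(\Vert X(N)\Vert>x)\sim\E[N]\,\Fb(x)$, and $X(N)$ is regularly varying with spectral measure given by
\[
\sigma(\{e_j\})=\frac{\P(N\ge j)}{\E[N]},\qquad j\ge1 .
\]
\end{corollary}

\section{Applications}

We indicate how the two basic risk indicators of \cite[Section 4]{TW} follow, with the matrices chosen there. Let $T_1<T_2<\cdots$ be the points of a Poisson process on $[0,T]$ with counting function $N(t)$ and intensity $\lambda(\cdot)$, where $m(T)=\int_0^T\lambda(s)\,ds\in(0,\infty)$. Let $h_1,h_2,\ldots$ be i.i.d.\ non-negative, jointly measurable random functions. The Poisson process, $(h_k)$ and $(X_k)$ are mutually independent. Consider the shot noise process
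\[
Y(t)=\sum_{k=1}^{N(t)}X_kh_k(t,T_k),\qquad 0\le t\le T,
\]
and let $V$ be independent of $h_1$, with density $\lambda/m(T)$ on $[0,T]$.

\begin{corollary}
Assume \textbf{(A1)}--\textbf{(A2)} and let $p>\alpha$.
\begin{itemize}
\item[(i)] If $\E[h_1(T,V)^p]<\infty$, then
\[
\lim_{x\to\infty}\frac{\P(Y(T)>x)}{\Fb(x)}=m(T)\,\E[h_1(T,V)^\alpha].
\]
\item[(ii)] If $\E[h_1(V,V)^p]<\infty$ and each $h_k(\cdot,s)$ is non-increasing on $[s,T]$, then
\[
\lim_{x\to\infty}\frac{\P(\sup_{t\le T}Y(t)>x)}{\Fb(x)}=m(T)\,\E[h_1(V,V)^\alpha].
\]
\end{itemize}
\end{corollary}

\begin{proof}
Take $N=N(T)$. In (i), $Y(T)=\Vert C(N)\Vert_1$ for the diagonal matrix with entries $\xi_k=h_k(T,T_k)$. In (ii), $Y$ does not increase between arrivals, so $\sup_{t\le T}Y(t)=\Vert C(N)\Vert_\infty$ for the matrix with entries $a_{i,k}=h_k(T_i,T_k)$ if $k\le i$ and $a_{i,k}=0$ otherwise; here we set $\xi_k=h_k(T_k,T_k)$. In both cases $\Vert A_k(N)\Vert=\xi_k$.

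By the order statistics property, given $N$, the $\xi_k$'s are distributed up to their order as independent copies of $\xi=h_1(T,V)$ in (i) and of $\xi=h_1(V,V)$ in (ii). Therefore
\[
\E\Big[N\Big(\sum_{k=1}^N\xi_k\Big)^p\Big]\le\E\Big[N^{p+1}\sum_{k=1}^N\xi_k^p\Big]=\E[N^{p+2}]\,\E[\xi^p]<\infty ,
\]
and Theorem \ref{th:tail} applies with $\kappa=m(T)\,\E[\xi^\alpha]$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminaries}

We need one classical estimate, a one-sided form of Potter's bound. Its proof is included for completeness.

\begin{lemma}\label{lem:potter}
Under \textbf{(A1)}, for every $p>\alpha$ there is a finite constant $K$ such that
\[
\Fb(x/w)\le Kw^p\,\Fb(x)\qquad\text{for all }x>0\text{ and }w\ge1 .
\]
\end{lemma}

\begin{proof}
Choose $x_0>0$ such that $\Fb(y/2)\le2^p\Fb(y)$ for $y\ge x_0$. The non-increasing function $G(y)=\Fb(\max(y,x_0))$ then satisfies $G(y/2)\le2^pG(y)$ for all $y>0$. Iterating $\lceil\log_2w\rceil$ times gives $G(x/w)\le(2w)^pG(x)$. Since $\Fb(x_0)\Fb\le G\le\Fb$, we may take $K=2^p/\Fb(x_0)$.
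\end{proof}

\subsection{Proof of Theorems \ref{th:tail} and \ref{th:spectral}}

Assume \textbf{(A0)}--\textbf{(A3)}. Let $g:S(\infty)\to[-1,1]$ be continuous. Extend it by $g(z)=g(z/\Vert z\Vert)$ for $z\ne0$ and $g(0)=0$, and put $f(z)=g(z)\ind_{\{\Vert z\Vert>1\}}$. We shall prove that
\begin{equation}\label{goal}
\lim_{x\to\infty}\frac{\E[f(C(N)/x)]}{\Fb(x)}=\E\Big[\sum_{k=1}^N\Vert A_k(N)\Vert^\alpha g(A_k(N))\Big].
\end{equation}

\emph{A fixed matrix.} Suppose first that the length $n$ and the columns $a_1,\ldots,a_n$ are deterministic, and set
\[
w=\max\Big(1,\sum_{j=1}^n\Vert a_j\Vert\Big),\qquad u=\frac xw,\qquad Z=\frac{C(n)}x=\sum_{j=1}^n\frac{X_j}u\,\frac{a_j}w .
\]
If no $X_j$ exceeds $u$, then $\Vert Z\Vert\le1$ and $f(Z)=0$. Splitting according to the first $k$ with $X_k>u$, we obtain the identity
\begin{equation}\label{key}
\frac{\E[f(Z)]}{\Fb(x)}=\frac{\Fb(x/w)}{\Fb(x)}\sum_{k=1}^n\E\big[f(Z)\,\ind_{\{X_j\le u\text{ for all }j<k\}}\ \big|\ X_k>u\big].
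\end{equation}

Fix $k$, condition on $X_k>u$ and let $x\to\infty$. By \textbf{(A1)}, $X_k/u$ converges in law to a Pareto variable $R$, with $\P(R>t)=t^{-\alpha}$ for $t\ge1$. For $j\ne k$, $X_j/u$ tends to $0$ in probability, because for $0<\delta<1$, by \textbf{(A1)} and \textbf{(A2)},
\[
\P(X_j>\delta u\mid X_k>u)\le\frac{\P(X_j>\delta u,\,X_k>\delta u)}{\Fb(\delta u)}\,\frac{\Fb(\delta u)}{\Fb(u)}\longrightarrow0 .
\]
Hence the indicator in \eqref{key} tends to $1$ in probability and, by Slutsky's lemma, $Z$ converges in law to $Ra_k/w$ in $\mathbb{R}^n$. The function $f$ is bounded and continuous off the unit sphere, and $\P(R\Vert a_k\Vert=w)=0$. So the $k$-th conditional expectation tends to
\[
\E[f(Ra_k/w)]=g(a_k)\,\P(R\Vert a_k\Vert>w)=g(a_k)\,\Vert a_k\Vert^\alpha w^{-\alpha},
\]
where we used $\Vert a_k\Vert\le w$. As $\Fb(x/w)/\Fb(x)\to w^\alpha$, the expression \eqref{key} tends to $\sum_{k=1}^n\Vert a_k\Vert^\alpha g(a_k)$.

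\emph{A random matrix.} By independence and Fubini's theorem, the ratio in \eqref{goal} is the integral of \eqref{key} with respect to the law of $(N,A(N))$. Each conditional expectation in \eqref{key} lies in $[-1,1]$. By Lemma \ref{lem:potter}, the absolute value of \eqref{key} is thus at most
\[
Knw^p\le Kn+Kn\Big(\sum_{j=1}^n\Vert a_j\Vert\Big)^p
\]
for every $x>0$. This bound is integrable by \textbf{(A0)} and \textbf{(A3)}. Dominated convergence gives \eqref{goal}, with a finite limit.

\emph{Conclusion.} For $g=1$ on $S(\infty)$, relation \eqref{goal} is Theorem \ref{th:tail}. Under \textbf{(A4)} we have $\kappa>0$, so $\P(\Vert C(N)\Vert>x)\sim\kappa\Fb(x)$ belongs to $RV_{-\alpha}$. Dividing \eqref{goal} by its case $g=1$ yields
\[
\E\big[g(\Vert C(N)\Vert^{-1}C(N))\ \big|\ \Vert C(N)\Vert>x\big]\underset{x\to\infty}{\longrightarrow}\int_{S(\infty)}g\,d\sigma ,
\]
which proves Theorem \ref{th:spectral}.\qed

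\begin{remark}\label{rem:M}
The same lines give the $\mathbb{M}$-convergence. Let $f$ be any bounded continuous function on $\cn$ that vanishes on $\{\Vert z\Vert\le\rho\}$, where $0<\rho\le1$, and take $w=\rho^{-1}\max(1,\sum_j\Vert a_j\Vert)$. Then \eqref{key} still holds, the dominating function changes only by a constant factor, and the $k$-th term contributes
\[
w^\alpha\,\E[f(Ra_k/w)]=\int_{1/w}^\infty f(ra_k)\,\alpha r^{-\alpha-1}\,dr
\]
to the limit. Since $f(ra_k)=0$ for $r\le1/w$, we conclude that under \textbf{(A0)}--\textbf{(A3)},
\[
\lim_{x\to\infty}\frac{\E[f(C(N)/x)]}{\Fb(x)}=\E\Big[\sum_{k=1}^N\int_0^\infty f(rA_k(N))\,\alpha r^{-\alpha-1}\,dr\Big].
\]
\end{remark}

\end{document}
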